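\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\textbf{The quantum union bound from the Pythagorean theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the quantum union bound of Khabbazi Oskouei, Mancini, and Wilde, which controls the failure probability of a finite sequence of binary projective measurements and contains a tunable parameter $c>0$. The proof yields all of their constants, for arbitrary states on a separable Hilbert space. It follows one quantity, the squared distance from the unnormalized post-measurement vector to $1+c$ times the initial vector. The Pythagorean theorem limits the growth of this quantity, and expanding the square shows that it contains the failure probability. The argument is thus Sen's proof of his quadratically weaker bound, with the reference point moved. It needs no Cauchy--Schwarz inequality, no arithmetic--geometric mean inequality, and no decomposition of the failure event. The same method covers binary non-projective measurements with the square-root state update.
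\end{abstract}

\section{Introduction}

If each of $L$ tests is failed with probability $\varepsilon_i$, then the probability of failing at least one is at most $\sum_i\varepsilon_i$. This is the classical union bound, and its proof fits on one line.

For quantum tests the matter is less obvious, because each test disturbs the state that is handed to the next. Let $\rho$ be a density operator and let $P_1,\ldots,P_L$ be orthogonal projectors. The measurements $\{P_i,I-P_i\}$ are performed in order, and the outcome $P_i$ counts as a pass. One would like to compare
\begin{equation}
F\equiv 1-\Tr\{P_L\cdots P_1\rho P_1\cdots P_L\}
\qquad\text{with}\qquad
\varepsilon_i\equiv\Tr\{(I-P_i)\rho\},
\label{eq:F-eps}
\end{equation}
that is, the probability of some failure in the sequence with the failure probabilities of the separate tests on the undisturbed state. Sen \cite{Sen} proved that $F\leq2\sqrt{\sum_i\varepsilon_i}$, and Gao \cite{Gao} obtained the linear bound $F\leq4\sum_i\varepsilon_i$. Khabbazi Oskouei, Mancini, and Wilde \cite{KMW} then found a version with a free parameter, by which the coefficient of $\varepsilon_L$ can be brought arbitrarily close to one. This feature, shared with the Hayashi--Nagaoka inequality \cite{HN}, allowed them to derive second-order coding rates from sequential decoding.

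Sen's argument is little more than the Pythagorean theorem, whereas the existing proofs of the linear bounds involve more work. The purpose of this paper is to show that his argument, after one change, proves the full bound of \cite{KMW}.

\section{Summary of results}

We give a new proof of the following statement, which is \cite[Theorem~1]{KMW}.

\begin{theorem}[Quantum union bound]\label{thm:main}
For every density operator $\rho$ and all orthogonal projectors $P_1,\ldots,P_L$ on a separable Hilbert space, and for every $c>0$, the quantities in \eqref{eq:F-eps} satisfy
\begin{equation}
F\leq(1+c)\,\varepsilon_L+(2+c+c^{-1})\sum_{i=2}^{L-1}\varepsilon_i+(2+c^{-1})\,\varepsilon_1 .
\label{eq:main}
\end{equation}
\end{theorem}

The idea is as follows. For a pure state $\psi$, Sen \cite[Lemma~2]{Sen} bounds the squared distance from $P_L\cdots P_1\psi$ to $\psi$ by $\sum_i\varepsilon_i$. But $\psi$ is a poor place from which to observe a loss of norm. If the vector shrinks from $\psi$ to $(1-\delta)\psi$, then its squared distance to $\psi$ grows by only $\delta^2$, and this is the origin of the square root in his bound. Its squared distance to $(1+c)\psi$, however, grows by $2c\delta+\delta^2$, which is of first order in $\delta$. We therefore measure distances from $(1+c)\psi$. The only cost is that each $\varepsilon_i$ is multiplied by $(1+c)^2$. After dividing by the gain $c$, we arrive at the coefficient $(1+c)^2/c=2+c+c^{-1}$ in \eqref{eq:main}.

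Let us compare this with earlier proofs. Gao's proof of the bound with constant four is trigonometric. The original proof of Theorem~\ref{thm:main} rests on two lemmas, which combine three telescoping identities with the Cauchy--Schwarz inequality, and it finishes with the triangle inequality and the arithmetic--geometric mean inequality. The simplest earlier proof that we know of is due to O'Donnell and Venkateswaran \cite[Sections~2 and~3.3]{OV}. Even when written for pure states, it has the following steps. One telescopes the overlap with the initial state, and bounds each increment by Cauchy--Schwarz. One then applies Cauchy--Schwarz to the sum, writing $F$ as the sum over $i$ of the probability that the first failure occurs at step $i$. Finally, one bounds the last overlap in terms of $\varepsilon_L$ and removes the square roots by two uses of the arithmetic--geometric mean inequality. More recently, Cheng and Liu \cite[Appendix~A]{CL} derived the quantum union bound from a data-processing inequality, again after splitting according to the first failure. The proof below consists of one recursion and one algebraic identity. It never splits the failure event or takes a square root, and the only estimate in it is that a projector does not lengthen a vector.

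The recursion is Sen's. Anshu \cite{Anshu} pointed out the parallel between the arguments of \cite{Sen} and \cite{OV}, and traced the advantage of the latter to its use of fidelity in place of Euclidean distance. Measuring progress by the distance to a rescaled reference vector is also an old device, familiar from the proof of perceptron convergence in \cite[Chapter~5]{DH}. Our contribution is the observation that this device makes Euclidean distance sufficient for Theorem~\ref{thm:main}. We have not found this observation in the literature.

Section~\ref{sec:proof} contains the complete proof. Section~\ref{sec:povm} adapts it to binary positive operator-valued measures (POVMs) with the square-root update, and Section~\ref{sec:concl} concludes.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We write vectors without kets and set $Q_i\equiv I-P_i$. The argument naturally gives a slightly stronger statement, which bounds the failure probability and the disturbance together.

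\begin{theorem}\label{thm:vector}
Let $\psi$ be a unit vector and $P_1,\ldots,P_L$ orthogonal projectors in a Hilbert space, and let $c>0$. Put $\psi_i\equiv P_i\cdots P_1\psi$ and $\varepsilon_i\equiv\|Q_i\psi\|^2$. Then
\begin{equation}
1-\|\psi_L\|^2+(1+c^{-1})\|\psi-\psi_L\|^2\leq(2+c^{-1})\,\varepsilon_1+(2+c+c^{-1})\sum_{i=2}^{L}\varepsilon_i .
\label{eq:vector}
\end{equation}
\end{theorem}

To deduce Theorem~\ref{thm:main}, we may assume that $L\geq2$, since $F=\varepsilon_1$ when $L=1$. Because $Q_L\psi_L=0$, we have
\begin{equation}
\|\psi-\psi_L\|^2\geq\|Q_L(\psi-\psi_L)\|^2=\varepsilon_L .
\label{eq:last}
\end{equation}
Inserting this in \eqref{eq:vector} lowers the coefficient of $\varepsilon_L$ from $2+c+c^{-1}$ to $1+c$, which is \eqref{eq:main} for the pure state $\psi$. For a general $\rho$, average over a spectral decomposition. Both $F$ and the $\varepsilon_i$ are expectations of bounded operators in the state $\rho$, so the inequality is preserved.

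\begin{proof}[Proof of Theorem~\ref{thm:vector}]
Let $t\equiv1+c$, $\psi_0\equiv\psi$, and $D_i\equiv\|t\psi-\psi_i\|^2$. The two terms on the right of
\[
t\psi-\psi_i=P_i(t\psi-\psi_{i-1})+tQ_i\psi
\]
are orthogonal, so the Pythagorean theorem gives
\begin{equation}
D_i\leq D_{i-1}+t^2\varepsilon_i .
\label{eq:step}
\end{equation}
On the other hand,
\begin{equation}
D_i=c^2+c\,(1-\|\psi_i\|^2)+t\,\|\psi-\psi_i\|^2,
\label{eq:expand}
\end{equation}
as both sides expand to $t^2-2t\re\langle\psi,\psi_i\rangle+\|\psi_i\|^2$. In particular, $D_1=c^2+(1+2c)\varepsilon_1$. Summing \eqref{eq:step} over $i=2,\ldots,L$, we get
\[
c\,(1-\|\psi_L\|^2)+t\,\|\psi-\psi_L\|^2=D_L-c^2\leq(1+2c)\,\varepsilon_1+t^2\sum_{i=2}^{L}\varepsilon_i .
\]
Division by $c$ gives \eqref{eq:vector}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The following two remarks are not needed for it.

\begin{remark}[The exact slack]
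The term discarded in \eqref{eq:step} is $\|Q_i(t\psi-\psi_{i-1})\|^2$, and the one discarded in \eqref{eq:last} is $\|P_L\psi-\psi_L\|^2$. Hence, for a pure state and $L\geq2$, the right side of \eqref{eq:main} exceeds the left side by exactly
\begin{equation}
(1+c^{-1})\,\|P_L\psi-\psi_L\|^2+c^{-1}\sum_{i=2}^{L}\bigl\|Q_i\bigl((1+c)\psi-\psi_{i-1}\bigr)\bigr\|^2 .
\end{equation}
\end{remark}

\begin{remark}[Relation to \cite{Sen} and \cite{OV}]
The recursion \eqref{eq:step} is valid for every real $t$. Summing it over $i=1,\ldots,L$, with $E\equiv\sum_i\varepsilon_i$, gives
\begin{equation}
\|t\psi-\psi_L\|^2\leq(t-1)^2+t^2E .
\end{equation}
The case $t=1$ is Sen's lemma. With $r\equiv\re\langle\psi,\psi_L\rangle$ and $F=1-\|\psi_L\|^2$, the inequality says that $Et^2-2(1-r)t+F\geq0$ for all real $t$, or equivalently that $(1-r)^2\leq EF$. It follows that $1\leq|\langle\psi,\psi_L\rangle|+\sqrt{EF}$, which is the pure-state case of \cite[Theorem~1.3]{OV}. Thus their inequality appears as the discriminant condition of the recursion. For Theorem~\ref{thm:main}, the single value $t=1+c$ suffices, and one need not optimize over $t$ and then undo the optimization.
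\end{remark}

\section{Generalization to POVMs}\label{sec:povm}

In \cite[Section~4]{KMW}, following \cite{Wilde}, a binary POVM $\{\Lambda_i,I-\Lambda_i\}$ is handled by dilating it to a projective measurement with the help of a probe qubit. Our argument also applies directly when a pass updates the state by $\sqrt{\Lambda_i}$. We include this to illustrate the method and claim no priority for the statement; the one-step estimate of \cite[Lemma~2.1]{OV} also allows non-projective operators.

\begin{proposition}
Let $\rho$ be a density operator on a separable Hilbert space, let $L\geq2$, and let $c>0$. For $i=1,\ldots,L$, let $0\leq\Lambda_i\leq I$ and $A_i\equiv\sqrt{\Lambda_i}$. Then \eqref{eq:main} holds with
\[
F\equiv1-\Tr\{A_L\cdots A_1\rho A_1\cdots A_L\},\qquad\varepsilon_i\equiv\Tr\{(I-\Lambda_i)\rho\}.
\]
\end{proposition}

\begin{proof}
As before, it is enough to treat a pure state $\psi$. Put $t\equiv1+c$, $\psi_i\equiv A_i\cdots A_1\psi$, and $D_i\equiv\|t\psi-\psi_i\|^2$. For $0\leq A\leq I$ and any vectors $u,v$, expanding both sides shows that
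\[
\|u-v\|^2+\langle u,(I-A)u\rangle-\|u-Av\|^2
=\langle u-v,(I-A)(u-v)\rangle+\langle v,(A-A^2)v\rangle ,
\]
and the right side is non-negative. Taking $u=t\psi$, $v=\psi_{i-1}$, and $A=A_i$, and using $I-A_i\leq I-\Lambda_i$, we recover \eqref{eq:step}. The identity \eqref{eq:expand} still holds, and $(I-A_1)^2\leq I-\Lambda_1$, so $D_1\leq c^2+(1+2c)\varepsilon_1$. Therefore
\begin{equation}
D_{L-1}\leq c^2+(1+2c)\,\varepsilon_1+t^2\sum_{i=2}^{L-1}\varepsilon_i .
\label{eq:povm-upper}
\end{equation}
For the last measurement, we use \eqref{eq:expand} in its homogeneous form
\[
\|tx-y\|^2=ct\|x\|^2-c\|y\|^2+t\|x-y\|^2,
\]
with $x=A_L\psi$ and $y=\psi_L$. Since $A_L$ is a contraction,
\begin{equation}
D_{L-1}\geq\|tA_L\psi-\psi_L\|^2\geq ct(1-\varepsilon_L)-c(1-F)=c^2+cF-ct\,\varepsilon_L .
\label{eq:povm-lower}
\end{equation}
Combining \eqref{eq:povm-upper} with \eqref{eq:povm-lower} and dividing by $c$ gives \eqref{eq:main}.
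\end{proof}

\section{Conclusion}\label{sec:concl}

The quantum union bound of \cite{KMW}, including its smaller coefficients for the first and last measurements, follows from applying the Pythagorean theorem once per measurement. The tunable parameter acquires a geometric meaning: it is the distance by which the reference point is moved outward from the initial state vector. The choice $c=0$ in the recursion gives Sen's lemma, and the choice $c=1$ gives Gao's bound. Since the statement is unchanged, the coding theorems that \cite{KMW} derive from it can rest on this proof without modification.

\end{document}
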